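# The Necessity of Kernel Stein Discrepancy for Implicit Measure Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport map that is not invertible can be trained to approximate a posterior by minimising a kernel Stein discrepancy (KSD). We prove a converse. Consider any smooth loss computed from a batch of outputs of the map, and from the value and finitely many derivatives of the un-normalised log-posterior at those outputs. If the expected loss is always minimised at the posterior, then the loss is a constant plus a Stein U-statistic whose kernel may depend on the batch. For pairwise losses, the objective is exactly a constant plus a squared KSD. We deduce, with a sharp rate, that all such objectives are blind to the weights of separated modes unless they grow essentially as fast as the reciprocal of the density. We also show that no objective of this kind is reliable when the posterior concentrates on a sub-manifold. The Jacobian of the forward model removes this obstruction: it yields a KSD for which measure transport is consistent uniformly in the noise level.

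## 1 Introduction

Measure transport approximates a posterior $P$ on $\mathbb R^d$ by the image $T_\#Q$ of a simple distribution $Q$, with the map $T$ chosen to minimise an objective. The usual objective is the Kullback–Leibler divergence. It needs the density of $T_\#Q$, and so in practice an invertible map. Fisher et al. (2021), following Hu et al. (2018), used KSD instead and proved consistency. The map is then *implicit*: it enters only through its outputs, and a batch of outputs gives an unbiased estimate of the objective.

Fisher et al. also recorded the costs. A kernel must be chosen, and training needs second derivatives of the target. On a multimodal target the objective hardly distinguished good approximations from bad ones. On a target concentrated near a curve, the setting that had motivated the method, it preferred a constant map to accurate ones.

It is natural to hope that another objective would keep the advantages of KSD without these defects. There seem to be many candidates. A loss could be nonlinear in the score, use higher derivatives, compare density values at different outputs, or couple the whole batch. This paper classifies the objectives obtainable in these ways. We establish three results.

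- **The Stein form is forced.** For every batch size and every order of derivative, an objective that is minimised at the target has an explicit Stein form (Theorem 1). For pairwise losses it is a squared KSD (Theorem 2). A parallel result characterises Stein variational gradient descent (Proposition 1).
- **Multimodal failure is forced.** Below a sharp growth threshold, every such objective is dominated by the Fisher divergence and is exponentially insensitive to mixture weights. This holds even when the loss is given density values that reveal the weights (Theorem 3).
- **Failure near a sub-manifold can be repaired, with more information.** As the noise vanishes, global minimisers of KSD over a compact class of ReLU networks become constant maps (Proposition 2), and no objective based on local evaluations of the posterior is reliable (Proposition 3). A closed-form KSD built from the forward model is consistent uniformly in the noise (Theorem 4).

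Earlier work constructs and analyses particular Stein objectives (Liu et al., 2016; Chwialkowski et al., 2016; Ranganath et al., 2016; Gorham and Mackey, 2017); see Liu et al. (2026) for a survey. We know of no earlier converse. The closest results classify proper local scoring rules (Bernardo, 1979; Parry et al., 2012; Ehm and Gneiting, 2012), from which Nagai and Yano (2026) derive Stein operators. There one optimises the density that is evaluated and the sampling law is fixed, whereas here the roles are reversed. Frongillo et al. (2022) classify proper losses for generative models on finite spaces, when the target is known or can be sampled.

We use the classical theory of null Lagrangians (Ball et al., 1981; Olver, 1993) and, like Parry et al., prescribe derivatives at separate points. Separating a product of local functionals by variations at distinct points is an idea that appears in Fredenhagen and Rejzner (2013). Precedents for the applications are credited in Section 3.

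**Outline:** Section 2 defines the class of objectives, Section 3 states the results and Section 4 discusses their scope. The Supplement gives the proofs.

## 2 Methods

Section 2.1 describes the information available to a loss, Section 2.2 defines proper objectives, and Section 2.3 places KSD among them.

**Notation:** The target is $P(\mathrm dy)=Z(u)^{-1}e^{u(y)}\mathrm dy$, where $u$ is smooth and $Z(u)$ is unknown. Smooth means $C^\infty$. We write $\partial_a$ and $\partial'_a$ for derivatives in $y_a$ and $y'_a$, $\langle y\rangle=(1+|y|^2)^{1/2}$, and $W_q$ for the Wasserstein distance of order $q$. The constant $C$ may change from line to line.

### 2.1 Local Functions

The *jet* of order $r$ of $u$ at $y$ is $j^ru(y)=(y,(\partial^\alpha u(y))_{|\alpha|\le r})$. A general jet is written $z=(y,(u_\alpha))$. It has a *base point* $y$, a value $u_0$ and a *score* $s=(u_{e_1},\dots,u_{e_d})$.

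A *local function* $g(z_1,\dots,z_n)$ is a smooth function of $n$ jets of some finite order, and we put
$$g[u](y_1,\dots,y_n)=g(j^ru(y_1),\dots,j^ru(y_n)).$$
It is *score-based* if it depends only on the base points and scores. It is *$\tau$-tempered* if it and each of its partial derivatives is bounded by a polynomial in the jet coordinates times $\exp(\tau\sum_i|u_{0,i}|)$, where $u_{0,i}$ is the value in $z_i$. Thus $\tau=0$ means polynomial growth, and $\tau=1$ permits division by the density at each point.

The *Stein operator* sends an $\mathbb R^d$-valued local function $f$ to the local function defined by
$$(\mathcal Af)[u]=e^{-u}\,\nabla\cdot(e^u f[u]).$$
If $f$ depends only on $y$, this is the familiar $\nabla\cdot f+f\cdot s$. A subscript on an operator indicates the argument on which it acts.

### 2.2 Proper Objectives

A *loss* with batch size $n$ is a symmetric local function $\ell(z_1,\dots,z_n)$. Its *objective* is
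$$\mathcal L(u,\mu)=\int \ell[u]\,\mathrm d\mu^{n}. \tag{1}$$
Measure transport minimises $\mathcal L(u,T_\#Q)$, using the unbiased estimate $\ell[u](T(x_1),\dots,T(x_n))$ with independent $x_i\sim Q$. Symmetry is no restriction, because symmetrising $\ell$ does not change (1).

We ask the objective to work only for the targets in
$$\mathcal U=\{-|y|^2/2+\varphi(y):\varphi\in C_c^\infty(\mathbb R^d)\},$$
all of which satisfy the assumptions of Fisher et al. (2021).

**Definition 1.** Suppose that $\ell[u]\in L^1(P^n)$ for all $u\in\mathcal U$. The loss is *proper* if $\mathcal L(u,P)\le\mathcal L(u,\mu)$ for all $u\in\mathcal U$ and all probability measures $\mu$ with $\mathrm d\mu/\mathrm dP$ bounded. It is *stationary* if $y\mapsto\int\ell[u](y,\cdot)\,\mathrm dP^{n-1}$ is almost everywhere constant for each $u\in\mathcal U$.

A proper loss is stationary. To see this, differentiate $\mathcal L(u,(1+t\varphi)P)$ at $t=0$, for bounded $\varphi$ with $\int\varphi\,\mathrm dP=0$.

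### 2.3 Kernel Stein Discrepancy

A $d\times d$ matrix-valued kernel $K$ is *positive semi-definite* if $K(z,z')=K(z',z)^\top$ and $\sum_{i,j}w_i^\top K(z_i,z_j)w_j\ge0$ for all finite collections of $z_i$ and $w_i\in\mathbb R^d$. Its squared KSD is the objective of the loss $\mathcal A_1\mathcal A_2K$, in which the two operators act on the two matrix indices (Barp et al., 2019). If $K$ depends only on the base points, then
$$\mathcal A_1\mathcal A_2K=\sum_{a,b}\big(s_as'_b+s_a\partial'_b+s'_b\partial_a+\partial_a\partial'_b\big)K_{ab}(y,y'). \tag{2}$$
Fisher et al. took $K$ to be the inverse multi-quadric kernel times the identity. The resulting loss is score-based and $0$-tempered.

## 3 Theoretical Assessment

Section 3.1 gives the classification. Sections 3.2 and 3.3 treat multimodal and concentrated targets, and Section 3.4 constructs the new objective.

### 3.1 Classification of Objectives

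**Theorem 1.** *Let $\ell$ be a stationary loss, for example a proper one. If $n=1$, then $\ell$ is constant. If $n\ge2$, there are a constant $c$ and a matrix-valued local function $K$, symmetric in its last $n-2$ arguments, such that*
$$\ell(z_1,\dots,z_n)=c+\frac1{n(n-1)}\sum_{i\ne j}\mathcal A_i\mathcal A_jK\big(z_i,z_j;(z_l)_{l\ne i,j}\big). \tag{3}$$
*Moreover:*

1. *If $\ell$ is $\tau$-tempered with $\tau<1$, then $K$ can be taken $\tau$-tempered. Conversely, (3) is stationary for every such $K$.*
2. *If $\ell$ is score-based, then $K$ can be taken to depend only on $y_i$, $y_j$ and $(y_l,s_l)_{l\neq i,j}$.*

Equation (3) is the U-statistic of Fisher et al., with a kernel that may adapt to the local information and to the rest of the batch. It needs no growth condition. Since it is an identity between functions of jets, it also describes the loss on targets outside $\mathcal U$.

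For pairwise losses the kernel can be taken positive semi-definite. In the score-based case, smoothness is also unnecessary.

**Theorem 2.** *Let $n=2$.*

1. *Every proper loss equals $c+\mathcal A_1\mathcal A_2K$ for a positive semi-definite local kernel $K$.*
2. *A symmetric, continuous function $\ell(y,s,y',s')$ of polynomial growth is proper if and only if it is a constant plus (2), for a continuous positive semi-definite $K(y,y')$. The derivatives are understood as distributions.*
3. *Every proper loss that uses no derivatives of $u$ equals $c+e^{-u_0-u'_0}W(y,y')$ for a positive semi-definite scalar kernel $W$.*

Part 2 is a uniqueness theorem for the standard KSD. In particular, a proper pairwise loss of this type must be affine in each score, which rules out clipping or normalising the scores. Part 3 recovers the form of the gradient-free KSD of Fisher and Oates (2023) and shows that its importance weights are unavoidable.

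Some training rules are not gradients of an objective. Amortised Stein variational gradient descent (SVGD; Liu and Wang, 2016; Feng et al., 2017) assigns a velocity $\xi(z_i;(z_l)_{l\ne i})\in\mathbb R^d$ to each output and back-propagates it through $T$. The natural requirement is that the mean velocity vanishes at the target.

**Proposition 1.** *Let $n\ge2$ and let $\xi$ be local and symmetric in its last $n-1$ arguments. Suppose that, for all $u\in\mathcal U$, we have $\xi[u]\in L^1(P^n)$ and $\int\xi[u](y,\cdot)\,\mathrm dP^{n-1}=0$ for almost every $y$. Then, for a matrix-valued local function $K$,*
$$\xi(z_1;z_2,\dots,z_n)=\frac1{n-1}\sum_{j\ge2}\mathcal A_jK\big(z_1,z_j;(z_l)_{l\ne1,j}\big),$$
*where $\mathcal A_j$ acts on each row.*

This is the SVGD velocity with an adaptive matrix-valued kernel, which need not be positive.

### 3.2 Multimodal Targets

Standard KSDs are dominated by the Fisher divergence (Liu et al., 2016), and several specific objectives are known to be blind to mixture weights (Wenliang and Kanagawa, 2020; OuYang et al., 2026). The usual explanation is that scores carry almost no information about the weights.

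Density values do carry this information. Let $u_R$ be the normalised log-density of
$$P_{R,\beta}=\beta\,\mathcal N(Re_1,I)+(1-\beta)\,\mathcal N(-Re_1,I).$$
For large $R$, the quantity $u_R+|\nabla u_R|^2/2+(d/2)\log2\pi$ is close to $\log\beta$ in one mode and to $\log(1-\beta)$ in the other. Nevertheless, a proper loss of moderate growth cannot exploit it.

**Theorem 3.** *Let $\ell$ be a stationary, $\tau$-tempered loss, with $0\le\tau<1$ and $n\ge2$.*

1. *There are $C$, $r$ and $\nu$, depending only on $\ell$, with the following property. Let $u$ be any smooth log-density and put $w=(1+|j^ru|)^{\nu}e^{\tau|u|}$. Let $\mu=\rho P$ be a probability measure with $\rho$ smooth and positive. If $w\in L^1(P)\cap L^1(\mu)$, then*
$$|\mathcal L(u,\mu)-\mathcal L(u,P)|\le C\Big(\int w\,\mathrm d\mu\Big)^{n-2}\Big(\int w\,|\nabla\log\rho|\,\mathrm d\mu\Big)^2. \tag{4}$$
2. *For fixed $\beta\ne\beta'$ in $(0,1)$, there is a $C$ such that, for all $R\ge1$,*
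$$|\mathcal L(u_R,P_{R,\beta'})-\mathcal L(u_R,P_{R,\beta})|\le CR^{C}e^{-(1-\tau)R^2}. \tag{5}$$

*The exponent and the threshold are sharp. For each $\tau\in[0,1]$ there is a proper $\tau$-tempered loss for which the left side of (5) is at least $C^{-1}e^{-(1-\tau)R^2}$.*

By Cauchy–Schwarz, the right side of (4) is at most $C(\int w^2\mathrm d\mu)^{n/2}$ times the Fisher divergence $\int|\nabla\log\rho|^2\mathrm d\mu$. The two mixtures in (5) have means $2R|\beta-\beta'|$ apart.

The theorem covers losses built from softmax weights of the batch, which are $0$-tempered. It also covers kernels weighted by the inverse square root of the density (Duncan et al., 2023), for which $\tau=1/2$.

### 3.3 Targets Concentrated near a Sub-Manifold

Consider a prior density $\pi$, which may be improper, and a residual map $G:\mathbb R^d\to\mathbb R^m$ with $1\le m<d$. The posterior at noise level $\varepsilon\in(0,1]$ is
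$$P_\varepsilon(\mathrm dy)\propto\pi(y)\exp\big(-|G(y)|^2/(2\varepsilon^2)\big)\,\mathrm dy .$$
Let $J$ be the $m\times d$ Jacobian of $G$, let $\Pi(y)$ be the orthogonal projection onto $\ker J(y)$, and put $s_\pi=\nabla\log\pi$ and $M=G^{-1}(0)$.

**Assumption 1 (Assumptions on $G$ and $\pi$).** The functions $G$ and $\log\pi$ are smooth. Each derivative of $G$ of order at least one, and of $\log\pi$ of order at least two, is bounded. The function $\pi e^{-|G|^2/2}$ is integrable. For some $\lambda,\gamma,C_0>0$ and all $y$,
$$JJ^\top\succeq\lambda I,\qquad -s_\pi(y)\cdot\Pi(y)y\ge\gamma|y|^2-C_0(1+|G(y)|^2).$$

The last inequality says that the prior is confining along $M$. The sinusoidal target of Fisher et al. satisfies Assumption 1, with $G=y_2-\sin(1.2y_1)$, a Gaussian prior on $y_1$ and $\varepsilon=10^{-3}$. They occasionally saw a ReLU network converge to a constant on this target, and mitigated it through initialisation and batch size. In the small-noise limit, the collapse is a property of the global minimiser.

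**Proposition 2.** *Let Assumption 1 hold, let $M$ contain no line segment, and let $Q$ be a standard Gaussian. Let $\{T^\theta\}$ be ReLU networks of a fixed architecture, with $\theta$ in a compact set, and suppose that one of them is constant with value in $M$. Let $K(y,y')$ be a smooth bounded kernel with bounded derivatives, such that $\iint\mathrm d\sigma^\top K\,\mathrm d\sigma>0$ for every non-zero finite vector measure $\sigma$.*

*If $\theta_\varepsilon$ minimises the KSD from $P_\varepsilon$, then every limit point of $\theta_\varepsilon$ as $\varepsilon\to0$ defines a constant map, and*
$$\liminf_{\varepsilon\to0}W_1(P_\varepsilon,T^{\theta_\varepsilon}_\#Q)\ge c_0>0,$$
*where $c_0$ depends only on $G$ and $\pi$.*

The inverse multi-quadric kernel satisfies these conditions. Changing the loss, even in a way that depends on $\varepsilon$, does not restore reliability. From now on let $q=2d+1$.

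**Proposition 3.** *Let $d\ge2$ and let $Q$ be a standard Gaussian. There are two models satisfying Assumption 1, noise levels $\varepsilon_j\to0$ and two-element classes of maps $\mathcal T_j$ such that:*

1. *In both models, $\min_{T\in\mathcal T_j}W_q(P_{\varepsilon_j},T_\#Q)\to0$.*
2. *Any sequence of objectives of the form (1) that are defined on these classes, proper or not, has minimisers $T_j\in\mathcal T_j$ with $W_1(P_{\varepsilon_j},(T_j)_\#Q)\not\to0$ in at least one model.*

### 3.4 Consistency Uniformly in the Noise

A successful objective must therefore use more than local evaluations of the posterior. The proof of Theorem 1 suggests what to add. First-order null Lagrangians of one scalar function are affine in its gradient, but those of several functions include Jacobian minors (Ball et al., 1981). We therefore give the loss $G$ and $\pi$ separately.

For each set $I$ of $m+1$ coordinates, define a vector field $v_I$ by letting $v_I(y)\cdot w$ be the minor with columns $I$ of the matrix $\binom{w^\top}{J(y)}$. Writing $J'=J(y')$, we have
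$$Jv_I=0,\qquad\nabla\cdot v_I=0,$$
$$V(y,y'):=\sum_Iv_I(y)v_I(y')^\top=\det(JJ'^\top)\,I_d-J'^\top\operatorname{adj}(JJ'^\top)\,J. \tag{6}$$
These follow, respectively, from a repeated row, the Piola identity (rows of the cofactor matrix of a Jacobian are divergence-free; Evans, 2010, §8.1), and the Cauchy–Binet formula.

For a vector field $f$ and scalar functions $\omega=(\omega_I)$, the Stein operator of $P_\varepsilon$ therefore sends $\varepsilon^2f+\sum_I\omega_Iv_I$ to
$$\mathcal S_\varepsilon(f,\omega)=\varepsilon^2(\nabla\cdot f+f\cdot s_\pi)-f\cdot J^\top G+\sum_Iv_I\cdot(\nabla\omega_I+\omega_Is_\pi).$$
This expression also makes sense at $\varepsilon=0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the weighted Matérn kernel
$$k(y,y')=\langle y\rangle^{2d}\langle y'\rangle^{2d}(1+t+t^2/3)e^{-t},\qquad t=|y-y'|.$$
For $\mu$ with a finite moment of order $q$, define
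$$\mathcal D_\varepsilon(\mu)=\sup\Big\{\int\mathcal S_\varepsilon(f,\omega)\,\mathrm d\mu:\ \sum_a\|f_a\|_{\mathcal H}^2+\sum_I\|\omega_I\|_{\mathcal H}^2\le1\Big\}.$$
Put $\zeta=\varepsilon^2s_\pi-J^\top G$. The reproducing property gives $\mathcal D_\varepsilon(\mu)^2=\iint\ell_\varepsilon\,\mathrm d\mu\,\mathrm d\mu$, where
$$\ell_\varepsilon=\sum_a(\varepsilon^2\partial_a+\zeta_a)(\varepsilon^2\partial'_a+\zeta'_a)k+\sum_{a,b}V_{ab}\,(\partial_a+s_{\pi,a})(\partial'_b+s'_{\pi,b})k. \tag{7}$$

This is the KSD with kernel $(\varepsilon^4I_d+V)k$. By (6), evaluating it needs only $G$, $J$ and $s_\pi$, the same quantities that make up the posterior score. It has an unbiased U-statistic estimator and contains no negative power of $\varepsilon$.

**Theorem 4.** *Let Assumption 1 hold. There is an $\varepsilon_0>0$ such that, for all sequences $\varepsilon_j\in(0,\varepsilon_0]$ and all probability measures $\mu_j$ with finite moments of order $q$:*

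1. *$\mathcal D_{\varepsilon_j}(\mu_j)\to0$ implies $W_1(P_{\varepsilon_j},\mu_j)\to0$.*
2. *$W_q(P_{\varepsilon_j},\mu_j)\to0$ implies $\mathcal D_{\varepsilon_j}(\mu_j)\to0$.*

*Further, let $Q$ be atomless on a complete separable metric space, and let $\mathcal T_1\subseteq\mathcal T_2\subseteq\cdots$ have dense union in $L^q(Q;\mathbb R^d)$. Suppose that $T_{N,\varepsilon}$ minimises $\mathcal D_\varepsilon(T_\#Q)$ over $\mathcal T_N$ to within $\delta_N$, where $\delta_N\to0$. Then*
$$\lim_{N\to\infty}\ \sup_{0<\varepsilon\le\varepsilon_0}W_1\big(P_\varepsilon,(T_{N,\varepsilon})_\#Q\big)=0. \tag{8}$$

For Gaussian $Q$, one may take $\mathcal T_N$ to be the ReLU networks with one hidden layer, width at most $N$ and parameters bounded by $N$. Their union is dense in $L^q$ (Hornik, 1991, Theorem 1, applied to a bounded difference of two ReLUs). On the sinusoidal model, a single network size then attains a given accuracy at all small noise levels. With the standard KSD, the supremum in (8) is at least $c_0$ for every $N$.

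Stein identities for fields tangent to a level set are due to Zhang et al. (2022), whose projected kernel involves second derivatives of the constraint. Xu and Matsuda (2020) construct Stein operators on the sphere from differential forms. Neither work considers an objective for $P_\varepsilon$ that is uniform in $\varepsilon$. For Markov chain methods in this regime, see Au et al. (2023).

## 4 Discussion

Once a map is treated as implicit, and the objective must be proper and estimable without bias from local evaluations, the only remaining choice is a kernel. The limitations reported by Fisher et al. belong to this whole class of methods.

The results also identify what a remedy for multimodality must change. It can use the density of $T_\#Q$, evaluate the target away from the outputs (as in Liu et al., 2023), accept bias at a finite batch size, or use weights as large as the reciprocal density. For concentration near a sub-manifold, it is enough to use the forward model and the prior separately.

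There are three limitations. First, outside Theorem 2(2) the classification assumes a smooth loss. Second, for $n\ge3$ it describes the stationary losses and does not determine which of them are proper. Third, Theorem 4 gives no rate and assumes that the optimisation is approximately solved, and we have not tested (7) numerically.

# Supplement

Sections A.1–A.3 prove the classification and its consequence for multimodal targets. Section A.4 proves Theorem 4, and its lemma is reused in Section A.5 for Propositions 2 and 3.

## A Proof of Theoretical Results

### A.1 Proof of Theorem 1 and Proposition 1

Any finite collection of jets with distinct base points is realised by a single $u\in\mathcal U$: add polynomials multiplied by bump functions with disjoint supports.

Define the Euler operator $\mathcal E$ on local functions by
$$e^u(\mathcal Eg)[u]=\sum_\alpha(-\partial)^\alpha\Big(\frac{\partial(e^{u_0}g)}{\partial u_\alpha}[u]\Big). \tag{9}$$
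Then $\mathcal E1=1$. For $\varphi\in C_c^\infty(B)$, with $B$ a ball, integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\int_Bg[u+t\varphi]\,e^{u+t\varphi}\,\mathrm dy=\int_B\varphi\,(\mathcal Eg)[u]\,e^u\,\mathrm dy. \tag{10}$$

The first lemma turns stationarity, a condition on integrals, into a pointwise equation.

**Lemma 1.** *Let $n\ge2$ and let $F(z_1;z_2,\dots,z_n)$ be local and symmetric in $z_2,\dots,z_n$, with $F[u]\in L^1(P^n)$ for all $u\in\mathcal U$. Put $h_u(y)=\int F[u](y,\cdot)\,\mathrm dP^{n-1}$. If every $h_u$ is almost everywhere constant, then $\mathcal E_2\cdots\mathcal E_nF$ does not depend on $z_1$. If every $h_u$ vanishes almost everywhere, then $\mathcal E_2\cdots\mathcal E_nF=0$.*

*Proof.* Take jets $z_0,z_1,\dots,z_n$ of sufficiently high order with distinct base points, a function $u\in\mathcal U$ realising them, and disjoint balls $B_0,\dots,B_n$ around the base points. Let $\psi\in C_c^\infty(B_0\cup B_1)$ satisfy $\int\psi=0$, and let $\varphi_j\in C_c^\infty(B_j)$ for $j\ge2$. For $t=(t_2,\dots,t_n)$ put $u_t=u+\sum_jt_j\varphi_j$ and
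$$\Lambda_t(y_2,\dots,y_n)=\int\psi(y)\,F[u_t](y,y_2,\dots,y_n)\,\mathrm dy\ \prod_{i\ge2}e^{u_t(y_i)}.$$
Since $|\psi|\le Ce^{u_t}$, Fubini's theorem applies and gives
$$\int\Lambda_t=Z(u_t)^{n-1}\int\psi\,h_{u_t}=0\qquad\text{for all }t.$$

Let $\Delta_j$ subtract from a function of $t$ its value at $t_j=0$. We have $u_t=u$ on $B_0\cup B_1$. Hence $\Lambda_t(y_2,\dots,y_n)$ depends on $t_j$ only if some $y_i$ lies in $B_j$. It follows that $\Delta_2\cdots\Delta_n\Lambda_t$ vanishes unless each of the $n-1$ balls $B_2,\dots,B_n$ contains exactly one of the $n-1$ points. By symmetry,
$$0=\int\Delta_2\cdots\Delta_n\Lambda_t=(n-1)!\int_{B_2\times\dots\times B_n}\Delta_2\cdots\Delta_n\Lambda_t .$$
On this product, $t_j$ affects only the $j$th argument. Differentiating once in each $t_j$ at $t=0$ and using (10) gives
$$\int\psi(y)\,(\mathcal E_2\cdots\mathcal E_nF)[u](y,y_2,\dots,y_n)\prod_{j\ge2}\varphi_j(y_j)e^{u(y_j)}\ \mathrm dy\,\mathrm dy_2\cdots\mathrm dy_n=0.$$

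The test functions are arbitrary, so $(\mathcal E_2\cdots\mathcal E_nF)[u]$ is constant in $y\in B_0\cup B_1$ whenever $y_j\in B_j$. Thus $\mathcal E_2\cdots\mathcal E_nF$ has the same value at $(z_0,z_2,\dots,z_n)$ and $(z_1,z_2,\dots,z_n)$. Continuity removes the restriction to distinct base points. For the second claim, repeat the argument without requiring $\int\psi=0$. ∎

Next we solve $\mathcal Eg=0$ in a way that is linear in $g$. Case (a) is the classical homotopy formula for null Lagrangians (Olver, 1993, Theorem 4.7).

**Lemma 2.** *On each of the following classes there is a linear operator $H$, with values in $\mathbb R^d$-valued local functions, such that $\mathcal Eg=0$ implies $g=\mathcal AHg$:*

- *(a) all local functions;*
- *(b) $\tau$-tempered functions with $\tau<1$, in which case $Hg$ is $\tau$-tempered;*
- *(c) score-based functions, in which case $Hg$ depends only on $y$.*

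*Proof.* (a) Put $\Lambda=e^{u_0}g$. Then
$$\Lambda[u]-\Lambda[0]=\int_0^1\sum_\alpha\partial^\alpha u\ \frac{\partial\Lambda}{\partial u_\alpha}[tu]\,\mathrm dt.$$
If $\partial^\alpha=\partial_{a_1}\cdots\partial_{a_p}$, then for any smooth $h$ we have the telescoping identity
$$(\partial^\alpha u)h-u(-\partial)^\alpha h=\sum_{l=1}^p\partial_{a_l}\Big[(\partial_{a_{l+1}}\cdots\partial_{a_p}u)\,(-\partial_{a_1})\cdots(-\partial_{a_{l-1}})h\Big].$$
Fix one ordering for each $\alpha$. By (9),
$$\Lambda[u]=\Lambda[0]+u\int_0^1e^{tu}(\mathcal Eg)[tu]\,\mathrm dt+\nabla\cdot(X_g[u]),$$
where $X_g$ is local and linear in $g$. Take
$$Hg=e^{-u_0}\Big(X_g+e_1\int_0^{y_1}\Lambda[0](t,y_2,\dots,y_d)\,\mathrm dt\Big).$$

(b) The terms of (9) with $\alpha\neq0$ are divergences. Hence
$$\mathcal Eg=(1+\partial_{u_0})g-\mathcal A\mathcal Cg,$$
where $\mathcal C$ is a linear differential operator in the jet coordinates with polynomial coefficients. Let $g_t$ be $g$ with $u_0$ replaced by $u_0-t$, and put
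$$\mathcal Rg=\int_0^\infty e^{-t}g_t\,\mathrm dt.$$
Since $\tau<1$, this integral and all its derivatives converge, and $\mathcal R$ preserves the $\tau$-tempered class. Also
$$\mathcal R(1+\partial_{u_0})g=-\int_0^\infty\partial_t(e^{-t}g_t)\,\mathrm dt=g.$$
The coefficients of $\mathcal A$ do not involve $u_0$, so $\mathcal R$ commutes with $\mathcal A$. Therefore $g=\mathcal R\mathcal Eg+\mathcal A\mathcal R\mathcal Cg$, and we take $H=\mathcal R\mathcal C$.

(c) In this case
$$\mathcal Eg=g-s\cdot\nabla_sg-\nabla_y\cdot\nabla_sg-\sum_{a,b}u_{e_a+e_b}\,\partial_{s_a}\partial_{s_b}g.$$
If this vanishes, the coefficients of the second derivatives of $u$ vanish, so $g=g(y,0)+f(y)\cdot s$. The remaining terms give $g(y,0)=\nabla\cdot f$. Take $Hg=\nabla_sg(y,0)$. ∎

These operators may be applied in any one argument of a local function of several jets. They are built from multiplication, differentiation, substitution and integration in that argument. Operators in different arguments therefore commute. In case (b) they preserve joint $\tau$-temperedness. An operator in one argument also preserves the property of being score-based in another.

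*Proof of Theorem 1.* Let $n=1$. Then $\ell[u]$ is constant for each $u\in\mathcal U$. Any two jets with distinct base points belong to one $u$, so $\ell$ is constant.

Let $n\ge2$. By Lemma 1, $\mathcal E_2\cdots\mathcal E_n\ell$ does not depend on $z_1$. Since $\mathcal E1=1$, it equals $\mathcal E_1\cdots\mathcal E_n\ell$, which is symmetric in all $n$ arguments. It is therefore a constant $c$. For $F=\ell-c$ we obtain
$$\Big(\prod_{j\ne i}\mathcal E_j\Big)F=0,\qquad i=1,\dots,n. \tag{11}$$

Choose $H$ from the appropriate case of Lemma 2, and put $\Theta_j=\mathcal A_jH_j$ and $\bar\Theta_j=1-\Theta_j$. Lemma 2 says that $\mathcal E_jg=0$ implies $\bar\Theta_jg=0$. By commutativity we can apply this to each factor of (11) in turn, which gives $(\prod_{j\neq i}\bar\Theta_j)F=0$. Now expand
$$F=\prod_{j=1}^n(\Theta_j+\bar\Theta_j)F=\sum_{S\subseteq\{1,\dots,n\}}\Theta_S\bar\Theta_{S^c}F,$$
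where a set subscript denotes a product over that set. The terms with $|S|\le1$ vanish. Sharing each remaining term equally among the ordered pairs in $S$ gives (3), with
$$K=H_1H_2\sum_{S\supseteq\{1,2\}}\frac{n(n-1)}{|S|(|S|-1)}\,\Theta_{S\setminus\{1,2\}}\bar\Theta_{S^c}F. \tag{12}$$
Cases (b) and (c) of Lemma 2 give the stated properties of $K$.

For the converse, let $u\in\mathcal U$ and let $f$ be $\tau$-tempered with $\tau<1$. Then $e^uf[u]$ and its divergence decay at a Gaussian rate, so $\int(\mathcal Af)[u]\,\mathrm dP=0$. Each summand of (3) contains an operator $\mathcal A_j$ with $j\ne1$. Hence $\int\ell[u](y,\cdot)\,\mathrm dP^{n-1}=c$. ∎

*Proof of Proposition 1.* Apply the second claim of Lemma 1 to each component of $\xi$. As above, $\bar\Theta_2\cdots\bar\Theta_n\xi=0$. So $\xi$ is the sum of $\Theta_S\bar\Theta_{S^c}\xi$ over non-empty $S\subseteq\{2,\dots,n\}$, with complements taken in this set. Take
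$$K=H_2\sum_{S\ni2}\frac{n-1}{|S|}\,\Theta_{S\setminus\{2\}}\bar\Theta_{S^c}\xi. \qquad ∎$$

### A.2 Proof of Theorem 2

*Part 1.* Let $F=\ell-c$ as in (11), and put $\kappa(u)=\mathcal L(u,P)-c$. Stationarity gives
$$\int F[u](y,y')\,e^{u(y')}\,\mathrm dy'=Z(u)\kappa(u)\qquad\text{for almost every }y.$$
Replace $u$ by $u+t\varphi$, with $\varphi\in C_c^\infty$, and take $y$ outside the support of $\varphi$. By (10) and $\mathcal E_2F=0$, the left side does not depend on $t$. Thus $Z(u)\kappa(u)$ is the same for all $u\in\mathcal U$.

For bounded $\varphi$, apply propriety to $\mu=(1+t(\varphi-\int\varphi\,\mathrm dP))P$. The term linear in $t$ vanishes, and the quadratic term gives
$$\iint\big(F[u](y,y')-\kappa(u)\big)\varphi(y)\varphi(y')\,\mathrm dP\,\mathrm dP\ge0.$$
Let $\varphi P$ concentrate at finitely many points. For jets $z_i$ of $u$ with distinct base points and real $c_i$, we get
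$$\sum_{i,j}c_ic_j\big(F(z_i,z_j)-\kappa(u)\big)\ge0. \tag{13}$$
Adding a tall bump to $u$ away from these points leaves the jets unchanged and sends $Z(u)\to\infty$, hence $\kappa(u)\to0$. By continuity, $F$ is therefore a positive semi-definite kernel on the whole space of jets.

Write $F(z,z')=\langle\Phi(z),\Phi(z')\rangle$, where $\Phi(z)=F(\cdot,z)$ takes values in the reproducing kernel Hilbert space of $F$. The map $\Phi$ is smooth because $F$ is. By (12),
$$K_{ab}(z,z')=(H_1H_2F)_{ab}=\big\langle(H\Phi)_a(z),(H\Phi)_b(z')\big\rangle,$$
which is positive semi-definite.

*Part 3.* Here $\mathcal E=1+\partial_{u_0}$. Equation (11) says that $e^{u_0+u'_0}F$ depends only on $(y,y')$. It is positive semi-definite because $F$ is.

*Part 2.* Suppose that $\ell$ is proper. By dominated convergence, the stationarity condition holds at every $y$. Fix $u\in\mathcal U$ and $z_i=(y_i,s_i)$ for $i=0,1$, with $y_0\ne y_1$. Let $\chi\in C_c^\infty$ equal one near the origin, and put
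$$u_\delta(y)=u(y)+\sum_{i=0,1}\chi\Big(\frac{y-y_i}\delta\Big)\,(s_i-\nabla u(y_i))\cdot(y-y_i).$$
For small $\delta$ this function has score $s_i$ at $y_i$. The perturbation and its gradient are uniformly bounded, and their support shrinks to two points. Apply stationarity to $u_\delta$ and let $\delta\to0$. This shows that $\int\ell(z,j^1u(y'))\,\mathrm dP(y')$ takes the same value at $z_0$ and $z_1$, so it is a constant $c(u)$ independent of $z$. Integrating $z$ along a second target $\tilde u$ and using symmetry gives $c(u)=c(\tilde u)=:c$.

Fix $z$ and put $g=\ell(z,\cdot)-c$, so that $\int g[u]e^u=0$ for all $u\in\mathcal U$. Any smooth $v$ agrees with a member of $\mathcal U$ near a given compact set. Hence
$$\int\big(g[v+\varphi]e^{v+\varphi}-g[v]e^v\big)\,\mathrm dy=0\qquad\text{for all }v\in C^\infty,\ \varphi\in C_c^\infty.$$
By translating $v$ and $\varphi$ and adding a linear function to $v$, we see that $e^{\eta'\cdot y}g(y+\eta,s+\eta')$ has the same property for all $\eta,\eta'\in\mathbb R^d$. Average over $(\eta,\eta')$ with a mollifier. This gives smooth score-based functions $g_\delta$ that converge to $g$ locally uniformly and satisfy $\mathcal Eg_\delta=0$, by (10). Lemma 2(c) and passage to the limit give $g=\nabla\cdot f+f\cdot s$, with $f$ continuous and the divergence distributional.

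By symmetry, $F=\ell-c$ is therefore affine in each score:
$$F=s^\top K(y,y')s'+s\cdot h(y,y')+s'\cdot h(y',y)+e(y,y').$$
The coefficients are continuous and of polynomial growth. The divergence relation reads
$$h_a(y,y')=\sum_b\partial'_bK_{ab}(y,y'),\qquad e(y,y')=\sum_b\partial'_bh_b(y',y).$$
Together with $K(y,y')=K(y',y)^\top$, this is (2). Inequality (13) holds with $\kappa=0$. Taking $c_i=1$, $s_i=tw_i$ and $t\to\infty$ shows that $K$ is positive semi-definite.

Conversely, let $F$ have the form (2) and let $\rho\in C_c^\infty$. Integration by parts gives
$$\iint F[u]\,\rho(y)\rho(y')\,\mathrm dP\,\mathrm dP=\iint\nabla\rho(y)^\top K\,\nabla\rho(y')\,\mathrm dP\,\mathrm dP\ge0.$$
Bounded approximation almost everywhere gives $\mathcal L(u,\mu)\ge c$ whenever $\mathrm d\mu/\mathrm dP$ is bounded. Taking $\rho=\chi(\cdot/R)$ and $R\to\infty$ gives $\mathcal L(u,P)=c$. ∎

### A.3 Proof of Theorem 3

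*Part 1.* We may assume that the right side of (4) is finite. Take a $\tau$-tempered $K$ in (3). Choose $r$ and $\nu$ so that $K$, $\mathcal A_2K$ and $\mathcal A_1\mathcal A_2K$, evaluated on any $u$, are bounded by $C\prod_iw(y_i)$.

Suppose that $|f[u]|$ and $|(\mathcal Af)[u]|$ are bounded by a multiple of $w$. The vector field $\rho e^uf[u]$ and its divergence are then integrable, so the divergence has integral zero. That is,
$$\int(\mathcal Af)[u]\,\mathrm d\mu=-\int f[u]\cdot\nabla\log\rho\,\mathrm d\mu.$$
Apply this in $y_1$ and then in $y_2$. By (3) and Fubini's theorem,
$$\mathcal L(u,\mu)-c=\int\nabla\log\rho(y_1)^\top K[u](y_1,\dots,y_n)\,\nabla\log\rho(y_2)\,\mathrm d\mu^n.$$
The case $\rho=1$ gives $\mathcal L(u,P)=c$, and (4) follows.

*Part 2.* Let $p=e^{u_R}$ and $\mu=P_{R,\beta'}$. We have
$$u_R=-\tfrac12(|y|^2+R^2+d\log2\pi)+\log\big(\beta e^{Ry_1}+(1-\beta)e^{-Ry_1}\big).$$
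Consequently
$$p\le\exp\big(-\tfrac12|y|^2+R|y_1|-\tfrac12R^2\big)\le1,\qquad w\le C(R+|y|)^Cp^{-\tau}.$$
The ratio $\rho$ is bounded above and below by positive constants independent of $R$. It depends only on $t=2Ry_1$, and
$$\partial_1\log\rho=\frac{2R(\beta'-\beta)e^t}{(\beta'e^t+1-\beta')(\beta e^t+1-\beta)}. \tag{14}$$
In particular $|\nabla\log\rho|\le CRe^{-2R|y_1|}$. These bounds give $\int w\,\mathrm d(P+\mu)\le CR^C$ and
$$\int w|\nabla\log\rho|\,\mathrm d\mu\le Ce^{-(1-\tau)R^2/2}\int(R+|y|)^Ce^{-(1-\tau)|y|^2/2}\,\mathrm dy\le CR^Ce^{-(1-\tau)R^2/2}.$$
Substitution in (4) proves (5).

*Sharpness.* Let $\chi\in C_c^\infty$ be non-negative and equal to one on $[-1,1]^d$. Put $g=\mathcal A(e^{-\tau u_0}\chi e_1)$ and $\ell(z,z')=g(z)g(z')$. This loss is $\tau$-tempered. Its objective is a square that vanishes at the target, so it is proper. For the mixtures,
$$\mathcal L(u_R,\mu)=\Big(\int p^{1-\tau}\chi\,\partial_1\rho\,\mathrm dy\Big)^2.$$
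By (14), the integrand has constant sign. On $[-1/R,1/R]\times[-1,1]^{d-1}$ we have $p\ge C^{-1}e^{-R^2/2}$ and $|\partial_1\rho|\ge R/C$. The lower bound follows. ∎

### A.4 Proof of Theorem 4

We record three facts.

First, $\mathcal H=\langle y\rangle^{2d}H^{(d+5)/2}(\mathbb R^d)$, where the second factor is the Sobolev space. So $\mathcal H$ contains every smooth function whose derivatives of all orders, including zero, are $O(\langle y\rangle)$. Members of $\mathcal H$ and their gradients are $O(\langle y\rangle^{2d})$.

Second, (6) gives $V(y,y)=\det(JJ^\top)\Pi(y)$. Hence, for any vector field $X$,
$$\Pi X=\sum_I\omega_Iv_I\qquad\text{with}\quad\omega_I=\frac{v_I\cdot X}{\det(JJ^\top)}. \tag{15}$$

Third, $M$ is non-empty and connected. Along the flow $\dot y=-J^\top(JJ^\top)^{-1}G$ we have $G(y_t)=e^{-t}G(y_0)$ and $|\dot y_t|\le\lambda^{-1/2}e^{-t}|G(y_0)|$. The flow therefore converges locally uniformly to a continuous retraction of $\mathbb R^d$ onto $M$.

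Let $P_0$ be the probability measure on $M$ proportional to $\pi\det(JJ^\top)^{-1/2}$ times surface measure. The next proof shows in passing that this measure can be normalised.

**Lemma 3.** *There is an $\varepsilon_0\in(0,1]$ such that the following hold whenever $\varepsilon_j\in(0,\varepsilon_0]$ and $\varepsilon_j\to\varepsilon\in[0,\varepsilon_0]$.*

- *(a) If $\mathcal D_{\varepsilon_j}(\mu_j)\to0$, then $\mu_j\to P_\varepsilon$ in $W_1$.*
- *(b) $\mathcal D_{\varepsilon_j}(P_{\varepsilon_j})=0$, and $P_{\varepsilon_j}\to P_\varepsilon$ in $W_q$.*
- *(c) If $\mu_j\to P_\varepsilon$ in $W_q$, then $\mathcal D_{\varepsilon_j}(\mu_j)\to0$.*

*Proof.* As in Gorham and Mackey (2017) and Kanagawa et al. (2022), tightness will come from a coercive test function. Let $f^*=-(C_0/\lambda)J^\top G$, and let $\omega^*$ be given by (15) with $X(y)=-y$. Their components belong to $\mathcal H$. By Assumption 1,
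$$\begin{aligned}
\mathcal S_\varepsilon(f^*,\omega^*)&=\varepsilon^2(\nabla\cdot f^*+f^*\cdot s_\pi)+(C_0/\lambda)|J^\top G|^2-\nabla\cdot(\Pi y)-s_\pi\cdot\Pi y\\
&\ge\gamma|y|^2-C\varepsilon^2\langle y\rangle^2-C\langle y\rangle .
\end{aligned}$$
For a sufficiently small $\varepsilon_0$, it follows that
$$\mathcal S_\varepsilon(f^*,\omega^*)\ge\tfrac\gamma2|y|^2-C\qquad\text{for all }\varepsilon\in[0,\varepsilon_0]. \tag{16}$$

(a) By (16), $\int|y|^2\mathrm d\mu_j\le C(1+\mathcal D_{\varepsilon_j}(\mu_j))$. The sequence is thus relatively compact in $W_1$. Any limit point $\mu$ satisfies
$$\int\mathcal S_\varepsilon(f,\omega)\,\mathrm d\mu=0\qquad\text{for all }f,\omega\in C_c^\infty. \tag{17}$$
If $\varepsilon>0$, take $\omega=0$. Then (17) says that $\mu$ divided by the density of $P_\varepsilon$ has zero distributional gradient, so $\mu=P_\varepsilon$.

If $\varepsilon=0$, taking $\omega=0$ gives $J^\top G=0$ almost everywhere under $\mu$. Hence $\mu$ is supported on $M$. Near a point of $M$ choose coordinates $(t,g)$ ranging over a box, with $t\in\mathbb R^{d-m}$ and $g=G(y)$, and write $\pi\,\mathrm dy=\varrho(t,g)\,\mathrm dt\,\mathrm dg$.

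Let $Y$ be a smooth $\mathbb R^{d-m}$-valued function with compact support in the box. Let $X$ be the vector field with coordinates $(Y/\varrho,0)$, so that $\Pi X=X$. With $\omega$ as in (15),
$$\mathcal S_0(0,\omega)=\pi^{-1}\nabla\cdot(\pi X)=\varrho^{-1}\nabla_t\cdot Y.$$
By (17), $\mu$ is a constant multiple of $\varrho(t,0)\,\mathrm dt$ in this chart. By the coarea formula, $\varrho(t,0)\,\mathrm dt$ is $\pi\det(JJ^\top)^{-1/2}$ times surface measure. Since $M$ is connected, the constant is the same in all charts. Thus $\mu=P_0$.

(b) Let $X_j=\varepsilon_j^2f^*-\Pi y$, so that $|X_j|\le C\langle y\rangle$. For an integer $l\ge0$ and $R\ge1$, put $\psi=\langle y\rangle^l\chi(y/R)$, where $0\le\chi\le1$ is a smooth cut-off equal to one near the origin. The Stein identity for the compactly supported field $\psi X_j$ reads
$$\int\big(\psi\,\mathcal S_{\varepsilon_j}(f^*,\omega^*)+X_j\cdot\nabla\psi\big)\,\mathrm dP_{\varepsilon_j}=0.$$
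Here $|X_j\cdot\nabla\psi|\le C_l\langle y\rangle^l$, uniformly in $R$ and $j$. Using (16) and letting $R\to\infty$ gives
$$\int\langle y\rangle^{l+2}\,\mathrm dP_{\varepsilon_j}\le C_l\int\langle y\rangle^l\,\mathrm dP_{\varepsilon_j}.$$
By induction, every moment of $P_{\varepsilon_j}$ is bounded uniformly in $j$. The Stein identity therefore holds for all test functions from $\mathcal H$, so $\mathcal D_{\varepsilon_j}(P_{\varepsilon_j})=0$. Part (a) gives convergence in $W_1$, and the moment bounds upgrade it to $W_q$.

(c) By (7), $\ell_\varepsilon$ is a polynomial in $\varepsilon^2$ whose coefficients are continuous and bounded by $C\langle y\rangle^q\langle y'\rangle^q$. Convergence in $W_q$ implies weak convergence of the finite measures $\langle y\rangle^q\mu_j$, and hence of their products. So $\mathcal D_{\varepsilon_j}(\mu_j)\to\mathcal D_\varepsilon(P_\varepsilon)$. Applying this to the sequence in (b) shows that the limit is zero. ∎

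*Proof of Theorem 4.* Every subsequence of $(\varepsilon_j)$ has a further subsequence converging to some $\varepsilon\in[0,\varepsilon_0]$. Along it, claim 1 follows from Lemma 3(a,b) and claim 2 from Lemma 3(b,c). Both claims therefore hold for the full sequence.

Suppose that (8) fails. Then the error is bounded away from zero along some $N_j\to\infty$ and $\varepsilon_j\to\varepsilon$. The measures $Q$ and $P_\varepsilon$ are atomless. By the isomorphism theorem for atomless probability measures on standard Borel spaces (Kechris, 1995, Theorem 17.41), there is a measurable $T$ with $T_\#Q=P_\varepsilon$. This map belongs to $L^q(Q;\mathbb R^d)$ by Lemma 3(b).

Choose $S_j\in\mathcal T_{N_j}$ converging to $T$ in $L^q$. Then $(S_j)_\#Q\to P_\varepsilon$ in $W_q$, so $\mathcal D_{\varepsilon_j}((S_j)_\#Q)\to0$ by Lemma 3(c). By near-minimality, the same holds for $T_{N_j,\varepsilon_j}$. Claim 1 now gives a contradiction. ∎

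### A.5 Proof of Propositions 2 and 3

*Proof of Proposition 2.* The posterior score is $s_\pi-J^\top G/\varepsilon^2$. Let $F_\varepsilon(\theta)$ be the squared KSD of $T^\theta_\#Q$. By (2),
$$\varepsilon^4F_\varepsilon(\theta)=A_0(\theta)+\varepsilon^2A_1(\theta)+\varepsilon^4A_2(\theta),$$
where $A_0(\theta)=\iint\mathrm d\sigma_\theta^\top K\,\mathrm d\sigma_\theta$ and $\sigma_\theta=(J^\top G)\,T^\theta_\#Q$. We have $|T^\theta(x)|\le C\langle x\rangle$ uniformly in $\theta$, so the $A_i$ are continuous by dominated convergence.

For the constant map with value in $M$, the quantity $F_\varepsilon$ does not depend on $\varepsilon$. Hence $F_\varepsilon(\theta_\varepsilon)\le C$, and every limit point $\theta$ satisfies $A_0(\theta)=0$. Thus $\sigma_\theta=0$. Since $J^\top$ is injective, $G\circ T^\theta=0$ almost everywhere, and then everywhere by continuity.

The map $T^\theta$ is affine on each of finitely many convex polyhedra that cover its domain. The image of each is a convex subset of $M$, hence a point. By continuity, $T^\theta$ is constant. Finally, $\theta\mapsto T^\theta_\#Q$ is continuous in $W_1$, so Lemma 3(b) gives the bound with $c_0=\inf_yW_1(P_0,\delta_y)>0$. ∎

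*Proof of Proposition 3.* Choose $\chi_j\in C_c^\infty(0,1)$, for $j\ge1$, with disjoint supports and $\chi_j=1$ near $2^{-j}$. Choose $\varepsilon_j\downarrow0$ so fast that the $j$th term of
$$h(t)=\sum_j\varepsilon_j^2\,\chi_j(t)/t^2$$
has $C^j$ norm at most $100^{-j}$. Then $h$ is smooth and supported in $[0,1]$, with $h(0)=0$ and $|h|,|h'|\le1/100$. Define two models by
$$\pi_\pm=\exp\big(-|y|^2/2\pm\sin y_1\big),\qquad G_\pm=y_d\big(1\pm2h(y_d)\sin y_1\big)^{1/2}.$$
The derivatives of $G_\pm$ are bounded, $|\nabla G_\pm-e_d|\le1/10$ and $y_d^2\le2G_\pm^2$. It follows that $|\Pi y|^2\ge|y|^2/2-4G_\pm^2$. Since $s_{\pi_\pm}=-y+O(1)$, Assumption 1 holds. The limits $P_0^\pm$ are proportional to $\pi_\pm$ on the hyperplane $\{y_d=0\}$, and they are distinct.

Let $\mathcal T_j$ consist of two maps that push $Q$ to the translates of $P_0^+$ and $P_0^-$ by $2^{-j}e_d$. Claim 1 follows from Lemma 3(b).

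At noise level $\varepsilon_j$, in a neighbourhood of the hyperplane $\{y_d=2^{-j}\}$, both un-normalised log-posteriors equal
$$-\frac{|y|^2}2-\frac{y_d^2}{2\varepsilon_j^2}.$$
Any objective (1) therefore takes the same values on $\mathcal T_j$ in the two models, and has a common minimiser $T_j$. The sequence $(T_j)_\#Q$ cannot converge to both $P_0^+$ and $P_0^-$. By Lemma 3(b), this proves claim 2. ∎
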